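# A Spurious Sink in Least-Squares Equations from Noisy Pomeau–Manneville Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A driven system, together with a readout that predicts its next input, turns a time series into an autonomous model. In practice the data are noisy and the readout is fitted by least squares. Here we determine what the best possible such fit does to intermittency. The data are orbits of the standard Pomeau–Manneville map with exponent $0<\gamma<1$, observed in Gaussian noise of small size $\sigma$. The driven system is smooth and contracting, and is either linear and controllable or trained with state noise proportional to $\sigma$. We prove that the model always replaces the neutral fixed point by a hyperbolic sink. Laminar states drift into the sink or away from it according as they lie below or above a level asymptotic to $\ell=(\gamma\sigma^2/(2^\gamma H))^{1/(2+\gamma)}$, where $H$ is an explicit constant of the driven system. This level is much larger than the noise. For delay lines of any fixed length without state noise, we also find the global behavior as $\sigma\to0$. With probability tending to one, a forecast reproduces the invariant measure for an asymptotically exponential time of order $1/\ell$, and then never bursts again.

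**Keywords** Data-driven dynamical systems, Intermittency, Reservoir computing, Long-term consistency.

## Introduction

A model learned from a chaotic time series is usually trained to predict one step and then run for very many. Reservoir computers often do well at both tasks [2, 3]. Intermittent data are a harder test [4, 5]. They alternate between bursts and long laminar phases near a neutral fixed point, and the duration of a laminar phase is set by a drift that can be much smaller than the measurement error.

Manjunath and de Clercq [1] showed that, for a large class of driven systems, two successive states determine the next value of a clean orbit. The resulting equations from data are exact. In their experiments they add Gaussian noise to the orbit and fit the readout by minimizing the mean squared error. They report that the learned attractors are less noisy than the data, and that even the statistics of a Pomeau–Manneville map are reproduced. Their conjugacy theorems concern clean data, so these experiments raise a question. *If the fit is carried out perfectly, with unlimited noisy data and no restriction on the readout, is the model still intermittent?*

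Here we show that the ability to remove noise is what destroys intermittency. An optimal readout corrects each observation toward the region where the data are dense. Near the neutral point this correction is of order $\sigma^2/w$ and points inward, while the true drift is of order $w^{1+\gamma}$ and points outward. A forecast applies the correction at every step, although its own values contain no fresh noise. Theorem 1 shows that the memory of the driven system never removes the resulting trap, for any of the systems described in the abstract, and gives the exact factor by which memory shrinks it. Theorem 2 gives the law of the time at which a delay-line forecast falls in.

The bias of least squares under noisy regressors is well known in nonlinear time series analysis [7, 8]. The closest work we know is by Herz, Pals, Durstewitz and Koppe [9]. They show that this bias over-damps a linear system, and report an experiment in which a model of a limit cycle collapses to a spurious fixed point. In the other direction, training noise is observed to improve long-term statistics [6], and statistical accuracy has been derived from $C^1$ accuracy under hyperbolicity and shadowing hypotheses [10]. To our knowledge, no earlier result proves collapse of the optimal nonparametric model of a chaotic system at all small noise levels, or identifies a threshold or a lifetime.

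Several ingredients are borrowed. The inward correction is Tweedie's formula [11], and the Lyapunov function in Lemma 4 extends the monotonicity of the mean-shift iteration [12] to systems with memory. The scale $\sigma^{2/(2+\gamma)}$ is familiar from intermittency with dynamical noise [13], where the noise cuts laminar phases short. We also use the invariant cones of [14, 15] and a version of standard pairs [17]. Exponential hitting laws for a fixed intermittent map appear in [16]; here the map changes with $\sigma$. All proofs are in the Supporting Information.

## Driven Systems and the Least-Squares Readout

Fix $0<\gamma<1$. We take the Pomeau–Manneville map in the form of [14],
$$T(w)=w+2^\gamma w^{1+\gamma}\ \text{ on }[0,\tfrac12],\qquad T(w)=2w-1\ \text{ on }(\tfrac12,1].$$
It has a unique absolutely continuous invariant probability $\mu=\rho(w)\,dw$. Let $\{w_n\}_{n\in\mathbb Z}$ be a stationary orbit with marginal law $\mu$. We call a value above $1/2$ a *burst*.

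A *driven system* in this work is a $C^2$ map $g:\mathbb R\times\mathbb R^N\to\mathbb R^N$ with bounded first and second derivatives, such that $g(u,\cdot)$ is a contraction in some norm, uniformly in $u$. An example is the network used in [1],
$$g(u,x)=(1-a)x+a\tanh(Au+Bx),$$
when $0<a\le1$ and $\|B\|_2<1$. We translate the state so that $g(0,0)=0$. The training data are the stationary process $z_n=(u_n,x_n)$ defined by
$$u_n=w_n+\sigma\xi_n,\qquad x_{n+1}=g(u_n,x_n)+\kappa\sigma\zeta_{n+1}.\tag{1}$$
The $\xi_n\in\mathbb R$ and $\zeta_n\in\mathbb R^N$ are standard Gaussian, independent of each other and of the orbit. The number $\kappa\ge0$ is fixed. We assume throughout:

**(A)** Either $\kappa>0$, or $\kappa=0$ and $g(u,x)=Au+Bx$ is linear with $A,BA,B^2A,\dots$ spanning $\mathbb R^N$.

The second case includes the *delay line* of length $k\ge1$, for which $z_n=(u_n,\dots,u_{n-k+1})$.

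If $g(\cdot,x)$ is injective, which is the state-input invertibility of [1], then $(u,x)$ and the pair of successive states $(x,g(u,x))$ determine each other. We therefore write readouts as functions of $z=(u,x)$. The mean squared error is minimized by the conditional expectation, and the equations from data become
$$\Gamma_\sigma(z)=\mathbb E[u_{n+1}\mid z_n=z],\qquad S_\sigma(u,x)=\big(\Gamma_\sigma(u,x),\,g(u,x)\big).\tag{2}$$
Under (A), $\Gamma_\sigma$ has a unique continuous version, which is smooth. A *forecast* is an orbit of $S_\sigma$, and its *values* are the first coordinates. No noise is added while forecasting.

The constants in our results come from linearizing at the neutral state $z=0$. Put $F(u,x)=(0,g(u,x))$, $M=DF(0)$ and $e=(1,0)$. The linearized noise in $z_n$ has covariance $\sigma^2Q$, where
$$Q=\sum_{j\ge0}M^j\Sigma\,(M^j)^{\mathsf T},\qquad \Sigma=\operatorname{diag}(1,\kappa^2,\dots,\kappa^2).$$
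By (A), $Q$ is invertible. All norms and orthogonality below refer to $\langle z,z'\rangle=z^{\mathsf T}Q^{-1}z'$. Define
$$q=(\mathrm{Id}-M)^{-1}e,\qquad J=|q|^2,\qquad H=\langle q,(\mathrm{Id}-M)^{-1}q\rangle .$$
To first order, a constant input $t$ produces the state $tq$. Accordingly we decompose every state as
$$z=tq+y,\qquad t=\langle q,z\rangle/J,\qquad y\perp q .$$

Lemma 2 shows that $H\ge J(J+1)/2$. When $\kappa=0$,
$$J=1+\operatorname{tr}\big[(\mathrm{Id}+B)(\mathrm{Id}-B)^{-1}\big],\qquad H=\tfrac12J(J+1).\tag{3}$$
In particular, $J=k$ for the delay line.

## Equations from Noisy Data and their Sink

Let $m_\gamma>0$ be the unique maximizer of $m\mapsto\int_0^\infty v^{-\gamma}e^{-(v-m)^2/2}\,dv$, and set
$$\ell=\left(\frac{\gamma\,\sigma^2}{2^\gamma H}\right)^{1/(2+\gamma)}.\tag{4}$$

**Theorem 1.** *Assume (A), and fix $0<\varepsilon<1$ and $K\ge2$. For all sufficiently small $\sigma>0$ the following hold.*

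*(i) $S_\sigma$ has a hyperbolic attracting fixed point $z_\sigma=\sigma m_\gamma J^{-1/2}q+o(\sigma)$.*

*(ii) If $|y|\le K\sigma$ and $-K\sigma\le t\le(1-\varepsilon)\ell$, the forecast from $tq+y$ converges to $z_\sigma$, and all its values are below $\ell$.*

*(iii) If $|y|\le K\sigma$ and $(1+\varepsilon)\ell\le t\le K\ell$, the forecast from $tq+y$ reaches $t>K\ell$ in $O(\ell^{-\gamma})$ steps. Until then it satisfies $t\ge\ell$ and $|y|\le(K+1)\sigma$.*

The neutral state belongs to the noiseless attractor, and by (ii) a forecast that comes within $K\sigma$ of it never bursts again. So no forecast has a limit set that fills this attractor to accuracy $K\sigma$. The basin also contains much of the deep laminar data. Started from the stationary law of (1), a forecast converges to $z_\sigma$ without a single burst with probability at least
$$(1-o(1))\,\mu[0,\ell]\asymp\sigma^{2(1-\gamma)/(2+\gamma)}.\tag{5}$$
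Since the sink is hyperbolic, it persists for every fitted readout that is close enough to $\Gamma_\sigma$ in $C^1$ near $z_\sigma$.

## Lifetime of a Forecast

The probability (5) is small, but a forecast gets a new chance to enter the basin after every sequence of bursts. For delay lines we can follow this process to its end.

**Theorem 2.** *Let $g$ be the delay line of any fixed length $k\ge1$, with $\kappa=0$. Start the forecast from the stationary law of (1). Let $\hat u_n$ be its values, and let $\mathcal T=\sup\{n:\hat u_n>1/2\}$, with $\sup\emptyset=0$. As $\sigma\to0$:*

*(i) The probability that the forecast converges to $z_\sigma$ tends to $1$.*

*(ii) $\frac12\rho(\frac12)\,\ell\,\mathcal T$ converges in law to an exponential variable of mean $1$.*

*(iii) For every bounded continuous $\varphi$, the average $\mathcal T^{-1}\sum_{n<\mathcal T}\varphi(\hat u_n)$ converges in probability to $\int\varphi\,d\mu$.*

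The characteristic lifetime is thus
$$\frac{2}{\rho(1/2)}\left(\frac{k(k+1)}{2^{1-\gamma}\gamma\,\sigma^2}\right)^{1/(2+\gamma)}.$$
Up to its last burst, the forecast has asymptotically the correct histogram. Over an infinite horizon, with probability tending to one, its histogram is a point mass. Agreement of histograms over a long run therefore does not establish long-term statistical consistency.

## Discussion

The sink is a property of the exact minimizer of the training loss, so more data and a more expressive readout do not remove it. More memory helps only through $H$. The failure comes from feeding back a conditional mean. If one instead feeds back a sample from the conditional law of $u_{n+1}$ given $z_n$, and keeps the state noise, then the law of the training data is stationary for the resulting Markov chain.

Our results do not contradict the finite forecasts in [1]. Those use a large network at a fixed noise level, whereas we fix the driven system and let $\sigma\to0$. Two cases are not settled here. One is Theorem 1 for a nonlinear system with no state noise at all, where Gaussian smoothing no longer makes the conditional expectation regular. The other is Theorem 2 for systems with infinite memory, whose noiseless states generally lie on infinitely many curves.

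## Supporting Information

Constants $C,c>0$ and $0<\theta<1$ may change from line to line. They may depend on $\gamma,g,\kappa,\varepsilon,K$, but not on $\sigma$ or on time. We put $L=\log(1/\sigma)$, and $\tilde O$ hides powers of $L$. By (4),
$$\sigma^2\asymp\ell^{2+\gamma},\qquad \sigma/\ell\asymp\ell^{1+\gamma}/\sigma\asymp\ell^{\gamma/2}.$$

### 1. Preliminaries

Let $\psi_0,\psi_1$ be the left and right inverse branches of $T$, and let $\mathcal L_i\varphi=(\varphi\circ\psi_i)\psi_i'$. We use from [14] that $(\mathcal L_0+\mathcal L_1)^n1\to\rho$ in $L^1$.

**Lemma 1.** *Let $\varphi$ be $1$, $\rho$, or the image of either under a product of the $\mathcal L_i$. Then $\varphi$ is smooth and positive on $(0,1]$, and $|\varphi^{(j)}(w)|\le C_jw^{-j}\varphi(w)$ with $C_j$ independent of $\varphi$. As $w\to0$, we have $w^\gamma\rho(w)\to c_0>0$ and $w\rho'(w)/\rho(w)\to-\gamma$.*

**Proof.** Put $\mathsf D=w\,d/dw$ and $d_i=w\psi_i'/\psi_i$. We have $d_1=w/(1+w)$. With $p=(2\psi_0)^\gamma$, we have
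$$\psi_0'=\frac1{1+(1+\gamma)p},\qquad d_0=(1+p)\psi_0',\qquad \mathsf Dp=\gamma d_0p .$$
Hence $0<d_i\le1-cw^\gamma$, and $\mathsf D^jd_i$ and $\mathsf D^j\log\psi_i'$ are $O(w^\gamma)$ for each $j\ge1$. By the chain rule,
$$|\mathsf D^j\mathcal L_i\varphi|\le(1-cw^\gamma)\,\mathcal L_i|\mathsf D^j\varphi|+O(w^\gamma)\sum_{l<j}\mathcal L_i|\mathsf D^l\varphi| .$$
If $b_1,b_2,\dots$ are chosen successively large, both $\mathcal L_i$ therefore preserve the convex cone $\{\varphi>0:|\mathsf D^j\varphi|\le b_j\varphi\text{ for all }j\}$. It contains $1$, and hence contains $\rho$ by Arzelà–Ascoli.

Invariance gives $\mu[\psi_0w,w]=\mu[\frac12,\frac{1+w}2]$, so $2^\gamma w^{1+\gamma}\rho(w)\sim\frac12\rho(\frac12)w$. Thus $\log(w^\gamma\rho)$ converges as $w\to0$. Its second derivative with respect to $\log w$ is bounded, so its first derivative tends to zero. ∎

**Lemma 2.** *(a) $\langle e,(u,x)\rangle=u$ and $\|M\|\le1$.*

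*(b) $\|P_nM\cdots P_1M\|\le C\theta^n$ for all orthogonal projections $P_i$. Such a bound persists if each factor is perturbed by a sufficiently small matrix.*

*(c) If $y\perp q$, then $|My|^2\le|y|^2-\langle q,My\rangle^2$.*

*(d) $H\ge J(J+1)/2$, and (3) holds when $\kappa=0$.*

**Proof.** We have $Q=MQM^{\mathsf T}+\Sigma$, and the first row of $M$ vanishes. Hence $Qe=e$, and the adjoint $M^*$ satisfies $\mathrm{Id}-MM^*=\Sigma Q^{-1}\ge0$. This gives (a). In particular, $e$ is a unit vector orthogonal to the range of $M$.

Choose $n_0$ with $\|M^{n_0}\|<1$. A projection that preserves the length of a vector fixes it. So no product of $n_0$ factors $P_iM$ has norm $1$, and (b) follows by compactness.

The form $\mathcal N(z,z')=\langle z,z'\rangle-\langle Mz,Mz'\rangle$ is positive semidefinite. Since $Mq=q-e$, we have $\mathcal N(q,z)=\langle q,z-Mz\rangle$. With $q'=(\mathrm{Id}-M)^{-1}q$ and $y\perp q$, it follows that
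$$\mathcal N(q,q)=1,\quad \mathcal N(q,y)=-\langle q,My\rangle,\quad \mathcal N(q,q')=J,\quad \mathcal N(q',q')=2H-J .$$
Cauchy–Schwarz gives (c) and $2H-J\ge J^2$.

If $\kappa=0$, then $\mathrm{Id}-MM^*=ee^*$. So $\mathrm{Id}-M^*M$ also has rank one, and equality holds in Cauchy–Schwarz. Multiplying the identity for $ee^*$ by $(\mathrm{Id}-M)^{-1}$ on the left and by its adjoint on the right gives
$$qq^*=(\mathrm{Id}-M)^{-1}+(\mathrm{Id}-M^*)^{-1}-\mathrm{Id}.$$
Taking traces gives the formula for $J$. ∎

### 2. The readout near the neutral state

For a history $\bar w=(\dots,w_{-1},w_0)$, let $\Lambda(z\mid\bar w)$ be the conditional density of $z_0$, multiplied by $\det(2\pi\sigma^2Q)^{1/2}$. Bayes' formula reads
$$\Gamma_\sigma(z)=\frac{\mathbb E[T(w_0)\Lambda(z\mid\bar w)]}{\mathbb E[\Lambda(z\mid\bar w)]}.\tag{6}$$
Call $\bar w$ *laminar* if $w_{-j}\le\frac12$ for $1\le j\le L^2$. Put $q_1=\sum_jjM^je=(\mathrm{Id}-M)^{-1}q-q$, so that $\langle q,q_1\rangle=H-J$.

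**Lemma 3.** *(a) For every history, every $z=(u,x)$ and $j=0,1,2$, we have $\sigma^j|\nabla_z^j\Lambda|\le Ce^{-(u-w_0)^2/4\sigma^2}$.*

*(b) For laminar histories,*
$$\Lambda(z\mid\bar w)=\exp\Big(-\frac{|z-w_0q+2^\gamma w_0^{1+\gamma}q_1|^2}{2\sigma^2}\Big)+O\Big(\frac{w_0^{1+2\gamma}+w_0^2+\sigma^2}{\sigma}\Big).$$

*(c) Non-laminar histories contribute at most $CL^2$ to the density of $w_0$ at any point.*

**Proof.** With $\Xi_n=(\xi_n,\kappa\zeta_n)$, equation (1) reads $z_n=F(z_{n-1})+w_ne+\sigma\Xi_n$. Let $\tilde z_n$ solve the same equation with $M$ in place of $F$. Its likelihood is exactly
$$\tilde\Lambda=e^{-|z-Z|^2/2\sigma^2},\qquad Z=\sum_{j\ge0}w_{-j}M^je .$$
If $\kappa=0$, then $\Lambda=\tilde\Lambda$ and $|z-Z|\ge|u-w_0|$. If $\kappa>0$, then
$$\Lambda=\mathbb E\big[\chi\big((z-F(z_{-1})-w_0e)/\sigma\big)\bigm|\bar w\big],$$
where $\chi$ is a fixed multiple of the density of $\Xi_0$. This proves (a) in both cases.

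When $\kappa>0$, replacing $F(z_{-1})$ by $M\tilde z_{-1}$ in the last formula gives $\tilde\Lambda$. Moreover,
$$F(z_{-1})-M\tilde z_{-1}=\sum_{j\ge1}M^{j-1}\big(F(z_{-j})-Mz_{-j}\big).\tag{7}$$
The map $F$ is a contraction in a norm that weights $u$ heavily. For a laminar history, $w_{-i}\le w_0$ for $i\le L^2$. Hence $\mathbb E[|z_{-j}|^2\mid\bar w]$ is at most $C(w_0^2+\sigma^2)$ for $j\le L^2/2$, and is bounded for all $j$. Since $|F(z)-Mz|\le C|z|^2$, the norm of (7) has conditional mean $O(w_0^2+\sigma^2)$.

Also $\psi_0^jw=w-j2^\gamma w^{1+\gamma}+O(j^2w^{1+2\gamma})$, so
$$Z=w_0q-2^\gamma w_0^{1+\gamma}q_1+O(w_0^{1+2\gamma}+\sigma^2).$$
Gaussian functions are Lipschitz, which gives (b).

Histories whose latest burst before time $0$ occurs at time $-j$ contribute the density $\mathcal L_0^{j-1}\mathcal L_1\rho\le\max_{[1/2,1]}\rho$. Summing over $j\le L^2$ gives (c). ∎

**Lemma 4.** *Theorem 1(i) holds. For each fixed $K$ and small $\sigma$, every forecast from $|z|\le K\sigma$ remains $O(\sigma)$ and converges to $z_\sigma$.*

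**Proof.** Let $\Phi(t)=\int_0^\infty v^{-\gamma}e^{-J(v-t)^2/2}dv$. Substitute $w_0=\sigma v$ in (6). Lemmas 1 and 3 and dominated convergence give
$$\sigma^{\gamma-1}\mathbb E[\Lambda(\sigma z\mid\bar w)]\to c_0e^{-|y|^2/2}\Phi(t).$$
The numerator, divided once more by $\sigma$, has the same limit with an extra factor $v$ under the integral. Both families are locally bounded in $C^2$ by Lemma 3(a). Consequently, locally in $C^1$,
$$\sigma^{-1}S_\sigma(\sigma z)\to S_*(z):=Mz+(t+r(t))e,\qquad r=\frac{\Phi'}{J\Phi}.$$

Integrating the $v$-derivative of $v^{1-\gamma}e^{-J(v-t)^2/2}$ gives $\Phi''/J+t\Phi'+\gamma\Phi=0$. So every critical point of $\Phi$ is a strict maximum. Since $\Phi$ vanishes at $\pm\infty$ and $\Phi'>0$ on $(-\infty,0]$, there is exactly one, namely $t_*=m_\gamma/\sqrt J>0$. The equation also gives $r'(t_*)=-\gamma$. Finally $(\log\Phi)''\ge-J$, because $e^{Jt^2/2}\Phi(t)$ is a Laplace transform and hence log-convex.

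Since $Mq+e=q$, we have $S_*(z)=tq+My+re$. Write this as $(t+\delta)q+y'$ with $y'\perp q$. Then $J\delta=\langle q,My\rangle+r$, and Lemma 2(c) gives
$$J\delta^2+|y'|^2=|My|^2+r^2\le|y|^2-(J\delta-r)^2+r^2 .$$
Also $\log\Phi(t+\delta)\ge\log\Phi(t)+Jr\delta-J\delta^2/2$. Thus the function $\mathcal E(z)=|y|^2/2-\log\Phi(t)$ satisfies
$$\mathcal E(S_*z)\le\mathcal E(z)-J^2\delta^2/2 .$$

Sublevel sets of $\mathcal E$ are compact, so orbits are bounded. On the limit set of an orbit, $\mathcal E$ is constant, and so $t$ is constant along each orbit in that set. Such an orbit converges to $(t+r(t))q$, which forces $r(t)=0$. The limit set therefore contains $t_*q$, the unique minimizer of $\mathcal E$, and so equals $\{t_*q\}$.

The derivative $DS_*(t_*q)$ is the map $z\mapsto Mz+(1-\gamma)te$. It has the same form as $S_*$, with $e^{-\gamma Jt^2/2}$ in place of $\Phi$. The same argument shows that all its orbits tend to zero, so its spectral radius is less than one.

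Thus $S_*$ strictly contracts a small ball about $t_*q$ in an adapted norm, and some iterate maps $\{|z|\le K\}$ into the interior of that ball. Both properties survive a small $C^1$ perturbation. ∎

**Lemma 5.** *Given $K$ and $\varepsilon'>0$, there is $K'$ such that, for small $\sigma$, $|y|\le K\sigma$ and $K'\sigma\le t\le K\ell$,*
$$\Big|\Gamma_\sigma(z)-t-\frac{\gamma\sigma^2}{Jt}\big((t/\ell)^{2+\gamma}-1\big)\Big|\le\varepsilon'\frac{\sigma^2}{t}.$$

**Proof.** By Lemma 3(a), histories with $|w_0-t|>L\sigma$ contribute less than any power of $\sigma$ to the expectations in (6). In the remaining window,
$$w_0=\tilde O(t),\qquad w_0^{1+\gamma}=t^{1+\gamma}+\tilde O(\sigma t^\gamma).$$
Write $z+2^\gamma t^{1+\gamma}q_1=t_1q+y_1$ with $y_1\perp q$. Then
$$t_1=t+2^\gamma(H/J-1)t^{1+\gamma},$$
and $|y_1|=O(\sigma)$ because $t^{1+\gamma}=o(\sigma)$. For laminar histories in the window, Lemma 3(b) gives
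$$\Lambda=e^{-|y_1|^2/2\sigma^2}\,e^{-J(w_0-t_1)^2/2\sigma^2}+\tilde O(t^\gamma+t^2/\sigma).$$

The integral of the main term against $\rho$ is at least $c\sigma t^{-\gamma}$. The window has probability $\tilde O(\sigma t^{-\gamma})$, and its non-laminar part has probability $\tilde O(\sigma)$. On the window,
$$T(w_0)=t_1+2^\gamma t^{1+\gamma}+(w_0-t_1)+\tilde O(\sigma t^\gamma),\qquad w_0-t_1=\tilde O(\sigma).$$
Inserting these estimates in (6) yields
$$\Gamma_\sigma(z)=t+\frac{2^\gamma H}{J}t^{1+\gamma}+\frac{\int(w-t_1)e^{-J(w-t_1)^2/2\sigma^2}\rho(w)\,dw}{\int e^{-J(w-t_1)^2/2\sigma^2}\rho(w)\,dw}+\tilde O(\sigma t^\gamma+t^2).$$
The last error is $o(\sigma^2/t)$, since $t^{1+\gamma}/\sigma\le C\ell^{\gamma/2}$ and $t^3/\sigma^2\le C\ell^{1-\gamma}$.

On $|w-t_1|\le t_1/2$, expand $\rho$ to first order, with the remainder bounded by Lemma 1. Elsewhere use Gaussian decay and $\rho\asymp w^{-\gamma}$. The quotient becomes
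$$\frac{\sigma^2\rho'(t_1)}{J\rho(t_1)}+O(\sigma^3/t^2)=-\frac{\gamma\sigma^2}{Jt}\big(1+o(1)+O(1/K')\big).$$
The claim follows from (4). ∎

**Proof of Theorem 1.** Apply Lemma 5 with $K+1$ in place of $K$ and with $\varepsilon'$ small. Put $R=\Gamma_\sigma(z)-t$. In the range of that lemma,
$$S_\sigma(z)=tq+My+Re+O(t^2),\qquad |R|+t^2\le C\sigma/K'.$$
Let $P$ project onto $q^\perp$. Each step replaces $y$ by $PMy+O(\sigma/K')$. If $K'$ is large, Lemma 2(a,b) shows that an initial bound $|y|\le K\sigma$ grows at most to $(K+1)\sigma$ while $t$ stays in range.

Consider the linear functional $s(z)=\langle q,(\mathrm{Id}-M)^{-1}z\rangle/H$. It satisfies $s(q)=1$, $s(e)=J/H$, and $s(My)=s(y)$ for $y\perp q$. Therefore
$$s(z)=t+O(\sigma),\qquad s(S_\sigma z)-s(z)=\frac JHR+o(\sigma^2/t).$$
By Lemma 5, the increment is at most $-c\sigma^2/t$ for $K'\sigma\le t\le(1-\varepsilon/2)\ell$. It is at least $c\ell^{1+\gamma}$ for $(1+\varepsilon/2)\ell\le t\le K\ell$.

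Since $\sigma=o(\ell)$, the second bound proves (iii). In case (ii), the first bound keeps $t$ below $(1-\varepsilon/2)\ell$ and eventually brings it below $K'\sigma$. Each step changes $t$ by $O(\sigma)$, so the state is then $O(\sigma)$, and Lemma 4 applies. ∎

To obtain (5), take a laminar history with $w_0\le(1-2\varepsilon)\ell$. The proof of Lemma 3 gives $\mathbb E[|z_0-w_0q|\mid\bar w]\le C\sigma$, with $C$ independent of $K$. So Theorem 1(ii) applies with conditional probability at least $1-C/K$. Non-laminar histories with $w_0\le\ell$ have probability $O(L^2\ell)=o(\ell^{1-\gamma})$. Let $\sigma\to0$, and then $K\to\infty$ and $\varepsilon\to0$.

### 3. Delay lines

Now $Q=\mathrm{Id}$, $M$ is the shift on $\mathbb R^k$, and $q=(1,\dots,1)$. The noiseless states lie on the arcs
$$Z_\omega(w)=(w,\psi_{\omega_1}w,\psi_{\omega_2}\psi_{\omega_1}w,\dots),\qquad w\in[0,1],\quad\omega\in\{0,1\}^{k-1}.$$
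These compact arcs are disjoint because $\psi_0<\psi_1$. The data have density $\rho_\omega=\mathcal L_{\omega_1}\cdots\mathcal L_{\omega_{k-1}}\rho\ge c$ on them. The tangents $\tau_\omega=Z_\omega'$ are bounded and have first coordinate $1$, and $|Z_\omega''|\le Cw^{\gamma-1}$. Let $\omega^+$ be obtained by prefixing the branch of $w$ to $\omega$ and dropping the last symbol. Then
$$Z_{\omega^+}(Tw)=MZ_\omega(w)+T(w)e.\tag{8}$$

Fix $0<\varepsilon<1/4$ and $K>2$. Put $\eta=\sqrt{\sigma\ell}$, so that $L\sigma\ll\eta\ll\ell$. Call a value *safe* if it lies in
$$[\varepsilon\ell,\tfrac12-\eta]\cup[\tfrac12+\varepsilon\ell,1-\eta].$$

Suppose $z=Z_\omega(v)+d$, where $d=O(\sigma)$ and $\varepsilon\ell/2\le v\le1-\eta$. Taking the nearest point on the arc, we can write $z=Z_\omega(w)+p$ with $p\perp\tau_\omega(w)$. If $P$ projects onto $\tau_\omega(w)^\perp$, Taylor's formula gives
$$|w-v|\le2|d|,\qquad |p|\le|d|,\qquad p=Pd+O(\ell^{1+\gamma}).\tag{9}$$

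**Lemma 6.** *Let $z=Z_\omega(w)+p$ have a safe first coordinate, with $p\perp\tau=\tau_\omega(w)$ and $|p|\le(K+1)\sigma$. Then*
$$\Gamma_\sigma(z)=T(w)+O(\ell^{1+\gamma}),\quad \nabla\Gamma_\sigma(z)=T'(w)\frac{\tau}{|\tau|^2}+O(\ell^\gamma),\quad \nabla^2\Gamma_\sigma(z)=O(w^{\gamma-1}).$$

**Proof.** The posterior weight of a noiseless state $Z_{\omega'}(v)$ is $\rho_{\omega'}(v)e^{-|z-Z_{\omega'}(v)|^2/2\sigma^2}$. The total weight is at least $c\sigma$. Up to errors smaller than any power of $\sigma$, we may restrict to $\omega'=\omega$ and $|v-w|\le L\sigma$. This window avoids $0$, $\frac12$ and $1$.

Put $v=w+\sigma\xi/|\tau|$ and $\delta=\sigma w^{\gamma-1}$. Then
$$Z_\omega(v)=Z_\omega(w)+\sigma\xi\frac\tau{|\tau|}+O(\sigma\delta\xi^2),\qquad T(v)=T(w)+\sigma\xi\frac{T'(w)}{|\tau|}+O(\sigma\delta\xi^2).$$
Expand $\log\rho_\omega$ to second order by Lemma 1, noting that $\sigma^3/w^3\le C\delta$. The posterior density of $\xi$ is proportional to
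$$\exp\big(-\tfrac12(1-b_2)\xi^2+b_1\xi\big)\,\big(1+O(\delta(1+|\xi|^3))\big),\qquad b_j=O((\sigma/w)^j).$$
So $\xi$ has bounded moments of each order. Its mean is $O(\sigma/w)$, its variance is $1+O(\sigma^2/w^2+\delta)$, and its third central moment is $O(\delta)$.

The readout is the posterior mean of $T(v)$. Its gradient is $\sigma^{-2}$ times the covariance of $T(v)$ and $Z_\omega(v)$. Its Hessian is $\sigma^{-4}$ times the joint third central moment of $T(v),Z_\omega(v),Z_\omega(v)$. The three estimates follow from
$$\sigma^2/w\le C\ell^{1+\gamma},\qquad \sigma^2/w^2+\delta\le C\ell^\gamma,\qquad \delta/\sigma=w^{\gamma-1}.\qquad∎$$

From now on $z_j$ and $u_j$ denote a forecast and its values. It starts on an *initial curve*
$$z_0(v)=Z_\omega(v)+\sigma G,\qquad v\in[1/K,1-1/K],$$
where $\omega$ and $G$ are fixed and $|G|\le K$. Primes on $z_j$ and $u_j$ denote derivatives in $v$. A segment $z_0,\dots,z_n$ is *admissible* if $u_0,\dots,u_{n-1}$ avoid the interval
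$$\mathcal H=\big(\tfrac12-\eta,\ \tfrac12+(\tfrac12+\varepsilon)\ell\big).$$
A *run* is a maximal string of consecutive values below $\frac12$ in the segment.

**Lemma 7.** *For small $\sigma$, every admissible segment has the following properties.*

*(a) Its values lie in $[\ell/2,1-\eta]$, and $u_{j+1}=T(u_j)+O(\sigma)$.*

*(b) A run beginning at $u_j$ has length at most $Cu_j^{-\gamma}$.*

*(c) If $u_n\in[\frac12+\varepsilon\ell,\frac12+(\frac12-\varepsilon)\ell]$, then the forecast converges to $z_\sigma$ and $u_n$ is its last burst.*

*(d) $u_{j+1}'\ge u_j'/2>0$, $\ u_n'\ge c(u_n/u_j)^{1+c}u_j'$ for $j\le n$, and $|u_n''|\le C(u_n')^2/u_n$.*

**Proof.** *Positions.* While the values are safe, (8), (9) and Lemma 6 give inductively $z_j=Z_{\omega_j}(w_j)+p_j$, with $p_j\perp\tau_j:=\tau_{\omega_j}(w_j)$ and
$$p_{j+1}=P_{j+1}Mp_j+O(\ell^{1+\gamma}).$$
Here $P_j$ projects onto $\tau_j^\perp$. Since $\ell^{1+\gamma}=o(\sigma)$, Lemma 2 maintains $|p_j|\le(K+1)\sigma$ and gives
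$$|p_j|+|w_{j+1}-Tw_j|\le C(\ell^{1+\gamma}+\theta^j\sigma).\tag{10}$$
In particular $u_{j+1}=T(u_j)+O(\sigma)\le1-\eta$.

Choose $K_1\ge2$ so large that (10) implies
$$w_{j+1}\ge w_j+\tfrac12w_j^{1+\gamma}-C\theta^j\sigma\qquad\text{for }K_1\ell\le w_j<\tfrac12.$$
The last terms sum to $O(\sigma)$. Subtracting their tail sum from $w_j$ gives a sequence whose $(-\gamma)$-th power drops by at least $c$ at each step. So a run that reaches a level $w\ge2K_1\ell$ stays above $K_1\ell$ and ends within $Cw^{-\gamma}$ further steps.

Suppose instead that a run begins at $u_j\in[\frac32\varepsilon\ell,3K_1\ell]$. Each of the next $k$ steps changes the value by $O(\sigma)$. Hence $z_{j+k}=u_jq+O(\sigma)$, and Theorem 1 applies with a larger constant in place of $K$.

In an admissible segment, every run begins at $u_j\ge(1+2\varepsilon)\ell-C\sigma$. If it begins below $3K_1\ell$, then by Theorem 1(iii) it stays above $\ell/2$ and passes $2K_1\ell$ within $O(\ell^{-\gamma})$ steps. Thus $u_0,\dots,u_{n-1}$ are all safe, and (a) and (b) hold. In case (c), the next run begins within $O(\sigma)$ of $[2\varepsilon\ell,(1-2\varepsilon)\ell]$, and Theorem 1(ii) applies.

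*First derivative.* Differentiate (8), and use Lemma 6 and (10). For $\beta\perp\tau_j$ this gives
$$DS_\sigma(z_j)\tau_j=T'(w_j)\tau_{j+1}+O(\ell^\gamma),\qquad DS_\sigma(z_j)\beta=M\beta+O(\ell^\gamma|\beta|).\tag{11}$$
Write $z_j'=\alpha_j(\tau_j+\beta_j)$ with $\beta_j\perp\tau_j$. Initially $\alpha_0=1+O(\sigma)$ and $\beta_0=O(\sigma)$. As long as $|\beta_j|\le\ell^{\gamma/2}$,
$$\frac{\alpha_{j+1}}{\alpha_j}=T'(w_j)+O(\ell^\gamma+|\beta_j|),\qquad \beta_{j+1}=\frac{\alpha_j}{\alpha_{j+1}}P_{j+1}M\beta_j+O(\ell^\gamma).$$
Since $T'\ge1$, Lemma 2(b) and induction give $\beta_j=O(\ell^\gamma)$. Hence $\alpha_{j+1}/\alpha_j=T'(w_j)+O(\ell^\gamma)$ and $u_j'=(1+o(1))\alpha_j$. This proves the first claim of (d).

On both branches, $wT'(w)/T(w)\ge e^{cw^\gamma}$. Put $V_{j,n}=\sum_{j\le i<n}w_i^\gamma$. Using (10), we obtain
$$\log\frac{\alpha_n/w_n}{\alpha_j/w_j}\ge\sum_{j\le i<n}(cw_i^\gamma-C\ell^\gamma)-C,\qquad \log\frac{w_n}{w_j}\le CV_{j,n}+C.\tag{12}$$
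Choose $K_2$ so that each term of the sum with $w_i\ge K_2\ell$ is at least $cw_i^\gamma/2$. By (b), the negative parts of the other terms total $O(1)$ in any one run. Between two runs containing such terms, the forecast climbs from below $K_2\ell$ to $\frac12$. By the second inequality in (12), that climb contributes at least $c\log(1/\ell)-C$ to $V_{j,n}$, which absorbs the $O(1)$ loss for small $\sigma$. Only the loss in the last such run remains. Therefore
$$\frac{\alpha_n}{\alpha_j}\ge c\,\frac{w_n}{w_j}\,e^{cV_{j,n}}.\tag{13}$$
Together with (12), this proves the second claim of (d).

*Second derivative.* Given a unit vector at $z_j$, write its image at $z_i$ as $\lambda_iz_i'+h_i$ with $h_i\perp\tau_i$. By (11),
$$h_{i+1}=(P_{i+1}M+o(1))h_i,\qquad |\lambda_{i+1}-\lambda_i|\le C|h_i|/\alpha_{i+1}.$$
So $|h_i|\le C\theta^{i-j}$. Since $\alpha_{i+1}\ge(1-o(1))\alpha_i$, summation gives $|\lambda_n|\le C/\alpha_j$. Consequently $\|DS_\sigma^{n-j}(z_j)\|\le C\alpha_n/\alpha_j$.

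Now iterate the identity $z_{j+1}''=DS_\sigma(z_j)z_j''+\nabla^2\Gamma_\sigma(z_j)(z_j',z_j')\,e$. Lemma 6 and (13) give
$$\frac{|z_n''|}{\alpha_n^2}\le\frac C{\alpha_n}+C\sum_{j<n}w_j^{\gamma-1}\frac{\alpha_j}{\alpha_n}\le\frac C{w_n}\Big(1+\sum_{j<n}w_j^\gamma e^{-cV_{j,n}}\Big)\le\frac C{w_n}.$$
The last sum is bounded by $\int_0^\infty e^{-cs}ds$. ∎

Let $I=[\frac12,\frac34]$. The first return map of $T$ to $I$ has inverse branches
$$h_{a,b}=\psi_1\psi_0^a\psi_1^b,\qquad a\ge1,\ b\ge0,$$
with return times $a+b+1$. To imitate it, put $I_\sigma=[\frac12+\eta,\frac34]$. A *crossing at time $n$* is a parameter interval of an initial curve on which $z_0,\dots,z_n$ is admissible and which $u_n$ maps onto $I_\sigma$. By Lemma 7(d), $u_n$ is a coordinate on a crossing. We measure lengths in this coordinate.

**Lemma 8.** *A crossing at time $n$ splits into the part where $u_n\in\mathcal H$, a remainder of length $o(\ell)$, and finitely many crossings, called its successors. These have distinct labels $(a,b)$ and times $n+a+b+1$. Uniformly over crossings:*

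*(a) Successors with $a+b\ge R$ have total length at most $CR^{-1/\gamma}$.*

*(b) For fixed $(a,b)$, the successor exists for small $\sigma$, and its map $u_{n+a+b+1}\mapsto u_n$ tends to $h_{a,b}$ in $C^1$.*

**Proof.** Remove the part in $\mathcal H$, and put the part with $u_n>\frac34-\eta$ in the remainder. Every point left has a first $a\ge1$ for which $U:=u_{n+a+1}>\frac12-\eta$, and $a$ is bounded by Lemma 7(b). By monotonicity, the sets $W_a$ on which $a$ is constant are consecutive intervals, ordered from right to left.

At the right end of $W_a$ we have $u_{n+a}\ge\frac12-3\eta$, and hence $U\ge1-10\eta$. So on every $W_a$ but the last, the range of $U$ contains $(\frac12-\eta,1-10\eta]$. The map $u_n\mapsto U$ has bounded distortion by Lemma 7(d).

On the last $W_a$, the points within $\ell$ of the left end have $u_{n+1}\le4\ell$. There $dU/du_n\ge c\ell^{-1-c}$ by Lemma 7(d). So the last $W_a$ has length $O(\ell^{1+c})$, and we put it in the remainder.

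Consider any other $W_a$. While the preceding values from time $n+a+1$ on exceed $\frac34$, Lemma 7(a) gives
$$1-u_{n+a+b+1}=2^b\big(1-U+O(\sigma)\big).$$
For each $b$ with $2^{-b}\ge100\eta$, take the points at which $b$ such values exceed $\frac34$ and the next lies in $I_\sigma$. By monotonicity and the intermediate value theorem, they form a crossing. Its endpoints in the coordinate $U$ are within $C\sigma+2^{-b}\eta$ of those of $\psi_1^b(I)$.

There are $O(L)$ such $b$, so the uncovered set has $U$-length $O(L\sigma+\eta)=O(\eta)$. By bounded distortion it is a fraction $O(\eta)$ of $W_a$. Summing over $a$ shows that the whole remainder has length $o(\ell)$.

If $a\ge R/2$, Lemma 7(b) forces $u_n-\frac12\le CR^{-1/\gamma}$. Successors with $b\ge R/2$ fill a fraction $O(2^{-R/2})$ of each $W_a$. This proves (a).

The last value of $a$ tends to infinity as $\sigma\to0$, so each fixed label eventually occurs. Lemma 7(a) gives uniform convergence of its inverse map to $h_{a,b}$. Lemma 7(d) bounds the second derivative of that map, which upgrades the convergence to $C^1$. ∎

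**Proof of Theorem 2.** *Entering a crossing.* The initial state is $Z_\omega(v)+\sigma G$, where $(\omega,v)$ has density $\rho_\omega(v)$ and $G$ is an independent standard Gaussian vector. The intervals $\psi_0^a\psi_1^b(I)$, $a,b\ge0$, partition $[0,1]$ up to a null set. Choose finitely many with total $\mu$-measure at least $1-\varepsilon$. Then choose $K$ so that they lie in $[2/K,1-2/K]$ and $\mathbb P(|G|>K)\le\varepsilon$.

For each $\omega$ and $|G|\le K$, Lemma 7(a,d) shows that these intervals agree, up to length $o(1)$, with disjoint crossings at the bounded times $a+b$. So, with probability at least $1-3\varepsilon$, the forecast starts in one of these crossings. Condition on $\omega$, $G$ and this crossing. All estimates below are uniform in them.

Call this crossing generation $0$, its successors generation $1$, and so on. Let $\nu$ be the last generation containing the initial point, and let $n_j$ be the time of its crossing in generation $j$.

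*Densities.* On any crossing, the conditional density of $u_n$ is proportional to $\rho_\omega(v)/u_n'(v)$. By Lemmas 1 and 7(d), its logarithm is Lipschitz in $u_n$ with a uniform constant. Mixtures inherit this property. So the densities $f_j$ of $u_{n_j}$ given $\nu\ge j$ are uniformly bounded and equicontinuous on $I_\sigma$. Extend them by zero to $I$.

Let $\mathcal Pf=\sum_{a,b}(f\circ h_{a,b})h_{a,b}'$. By Lemma 8(b), each finite partial sum of $\mathcal Pf_j$ is at most $f_{j+1}+o(1)$ on $I_\sigma$. Both $f_{j+1}$ and $\mathcal Pf_j$ have integral one, so
$$\sup_j\|f_{j+1}-\mathcal Pf_j\|_1\to0 .$$

The return map is uniformly expanding and has full branches. It has bounded distortion by Lemma 1. Such a map is exact [18], so $\mathcal P^if\to\bar\rho:=\rho/\mu(I)$ in $L^1$, uniformly on compact sets of densities. By equicontinuity,
$$\sup_{I_\sigma}|f_j-\bar\rho|\to0\qquad\text{as }j\to\infty\text{ and }\sigma\to0\text{ jointly}.\tag{14}$$
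The same holds when generations are counted from any later crossing.

*The last generation.* By Lemma 8, $\mathbb P(\nu=j\mid\nu\ge j)=O(\ell)$ for every $j$. In the joint limit of (14), this probability equals
$$(\tfrac12+\varepsilon)\,\bar\rho(\tfrac12)\,\ell\,(1+o(1)).$$
The interval in Lemma 7(c) accounts for $(\frac12-2\varepsilon)\bar\rho(\frac12)\ell(1+o(1))$ of it. Hence $\ell\nu$ converges in law to an exponential variable of rate $(\frac12+\varepsilon)\bar\rho(\frac12)$. With limiting probability at least $1-6\varepsilon$, the forecast converges to $z_\sigma$ and $\mathcal T=n_\nu$.

*Time averages.* Put $\bar\varphi=\int\varphi\,d\mu/\mu(I)$, and define
$$X_j=\mathbf 1_{\{\nu>j\}}\Big(\sum_{n_j\le n<n_{j+1}}\varphi(u_n)-\bar\varphi\Big).$$
These variables are uniformly integrable by Lemma 8(a), because $1/\gamma>1$. Let $\mathcal F_j$ be generated by the crossings of generations up to $j$. We follow the argument of [19].

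Given a tolerance, for large $i$ and then small $\sigma$, both $\mathbb E[X_j\mid\mathcal F_{j-i}]$ and $X_j-\mathbb E[X_j\mid\mathcal F_{j+i}]$ are within it in $L^1$, uniformly in $j\ge i$. For the first, use (14), Lemma 8 and Kac's formula, which says that the sum of $\varphi$ over a true return has mean $\bar\varphi$ under $\bar\rho$. For the second, truncate the labels by Lemma 8(a). The next $i$ labels then determine $u_{n_j}$ to within $2^{-i}+o(1)$, and so determine $X_j$ as accurately as required.

What remains, $\mathbb E[X_j\mid\mathcal F_{j+i}]-\mathbb E[X_j\mid\mathcal F_{j-i}]$, is a sum of $2i$ uniformly integrable martingale difference sequences. Their averages tend to zero in $L^1$. Thus $\ell\sum_{j<R/\ell}X_j\to0$ in $L^1$ for every fixed $R$. Since $\ell\nu$ is tight,
$$\ell\sum_{n<n_\nu}\varphi(u_n)-\ell\nu\,\bar\varphi\to0\quad\text{in probability}.\tag{15}$$

Taking $\varphi=1$ shows that $\ell n_\nu$ converges in law to an exponential variable of rate $(\frac12+\varepsilon)\rho(\frac12)$. This limit has no atom at zero, so dividing (15) by $\ell n_\nu$ gives
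$$\frac1{n_\nu}\sum_{n<n_\nu}\varphi(u_n)\to\int\varphi\,d\mu\quad\text{in probability}.$$
The excluded events have limiting probability at most $9\varepsilon$. Letting $\varepsilon\to0$ proves (i), (ii) and (iii). ∎
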